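# Statistical Limits of Flow Matching for Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Count flow matching (count-FM) learns birth and death rates along a signed binomial bridge, and its error guarantee depends on the excess training loss. We ask how small this loss can be made from $n$ samples when counts range up to $N$. Take one gene with a target on $\{0,N\}$ and a uniform source on the middle third of the range. Under every endpoint coupling, every estimator has worst-case expected excess loss $\Omega(N/n)$. The independent coupling attains this order, whereas a point source gives $O(1/n)$. For $d$ independent such genes, the bound is $\Omega(dN/n)$ under coordinatewise couplings and under every minibatch matching of batch size $B\le\min(n,\sqrt d/40)$.

Shorter paths can cost more. For a one-parameter family near a uniform source in one dimension, any birth-death construction with $D$ expected jumps and intermediate atoms of size $O(1/N)$ incurs loss $\Omega(N^2/(Dn))$. For $B\le\min(n,N^2)$ and small endpoint truncation, minibatch optimal transport attains this bound, with $D=\Theta(N/\sqrt B)$ and minimax loss $\Theta(N\sqrt B/n)$. Finally, we construct correctly specified two-gene models in which count-FM training itself loses these factors against maximum likelihood.

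## 1 Introduction

Generative models for sequencing and spike-count data are often fitted to a few thousand observations, so their use of data matters as well as their sampling cost. Count-FM (Wei and Pearson, 2026) transports a source law to a target through unit births and deaths. It learns $2d$ rates in dimension $d$, however large the counts are. Its error bound has the form

$$
D_{\rm TV}(\text{target},\text{output})\le(1-\tau)D+\sqrt{\mathcal E/2}+\text{discretization error}. \tag{1}
$$

Here $\tau$ is the stopping time, $D$ is the expected source-target $L_1$ displacement, and $\mathcal E$ is the time-integrated excess loss. The first and third terms favor short paths, which is one reason to use optimal-transport (OT) couplings. The quantity $\mathcal E$ is left as an input, as it is in the subsequent work of Wei (2026).

For several related models, the analogous loss costs little more than likelihood. Shenfeld et al. (2026) give an exact likelihood identity for binomial flows started at zero. Chewi et al. (2025) prove that DDPM score matching is asymptotically efficient. Cho and Wu (2026) show that, at fixed vocabulary size, the minimax score-entropy loss of uniform and masked diffusion matches KL estimation up to logarithms. In contrast, score matching at a single noise level can be inefficient when the target has poor isoperimetry (Koehler et al., 2023). For continuous flows, Sahoo et al. (2026) and Balakrishnan (2026) prove lower bounds for estimating velocities and transport maps, and Guan et al. (2026) give coupling-dependent upper bounds. These results do not determine how $\mathcal E$ depends on the count range, or whether a better coupling can reduce it.

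We show that a spread-out source can multiply the estimation cost by the count range. The reason is that likelihood sees only the final count, whereas rate matching charges for an error at every jump on the way. A lower bound must also rule out couplings that hide the error in a few jumps. Our contributions are the following.

- **All couplings.** We prove the sharp order $N/n$ for a one-parameter family in one dimension, over all couplings (Theorem 1). It extends to $dN/n$ for coordinatewise couplings and, in high dimension, for all minibatch matchings (Theorem 2).
- **Jumps against data.** We prove a trade-off between jumps and excess loss for all one-dimensional birth-death paths with small atoms (Theorem 3). Minibatch OT attains it near the uniform law (Theorem 4).
- **Errors of the trained model.** In one constructed model class, count-FM needs order $N$ samples for a choice that likelihood makes from a single sample (Theorem 5). In another, its asymptotic variance is $\Omega(N\sqrt B)$ times that of maximum likelihood (Theorem 6).

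## 2 Method

This section defines the loss, the couplings and the risk, and gives a benchmark. We call coordinates genes. The letters $c$ and $C$ denote positive absolute constants. Proofs of the theorems are in the appendices.

### 2.1 Count bridge and excess loss

Fix $\tau\in[3/4,1)$. Let $\pi$ couple a known source $p_0$ with a target on $\{0,\dots,N\}^d$. Given $(X_0,X_1)\sim\pi$, the signed binomial bridge makes the $|X_1^{(i)}-X_0^{(i)}|$ required unit steps in gene $i$ at independent uniform times. Let $p_t$ be the law of $X_t$. The exact marginal rates $\nu^\pi=(\lambda,\mu)$ are

$$
\lambda_i(x,t)=\frac{\mathbb E[(X_1^{(i)}-x_i)_+\mid X_t=x]}{1-t},\qquad
\mu_i(x,t)=\frac{\mathbb E[(x_i-X_1^{(i)})_+\mid X_t=x]}{1-t}.
$$

We set them to zero where $p_t(x)=0$. They generate $(p_t)$, with expected jump intensity $D=\mathbb E\|X_1-X_0\|_1$ at every time.

Write $G(u,v)=u\log(u/v)-u+v$. The excess loss of a nonnegative measurable rate field $\nu$ is

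$$
\mathcal E(\pi,\nu)=\int_0^\tau\sum_xp_t(x)\sum_{j=1}^{2d}G\bigl(\nu_j^\pi(x,t),\nu_j(x,t)\bigr)\,dt. \tag{2}
$$

Wei and Pearson (2026, Appendix A.4) show that (2) equals $\tau(\mathcal L_{\rm train}-\mathcal L^*_{\rm train})$. It is also the KL divergence between the path laws of the exact and learned Markov processes.

### 2.2 Coupling rules and minimax risk

A *coupling rule* $\Pi$ assigns to each target $P$ a coupling $\Pi(P)$ of $p_0$ and $P$. No continuity or computability is assumed. Two kinds of rules will be singled out.

- A *coordinatewise rule* couples a product source and a product target one gene at a time, so that $\Pi(\otimes_iP_i)=\otimes_i\Pi_i(P_i)$.
- A *batch-$B$ rule* independently draws $B$ source points and $B$ target points. It matches them by a fixed, possibly randomized procedure and returns a uniformly chosen pair. This includes minibatch OT with any cost (Tong et al., 2024; Boïté et al., 2026).

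The independent coupling is of both kinds, with $B=1$.

For a family $\mathcal P$ of targets, define

$$
R_n=\inf_{\hat\nu}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathcal E\bigl(\Pi(P),\hat\nu\bigr).
$$

The estimator $\hat\nu$ sees $n$ independent samples from $P$. It knows $p_0$, $\mathcal P$ and $\Pi$, and has unlimited computation.

By *count-FM training* we mean minimizing the rate-matching loss over a model class, with the target replaced by its empirical law. Expectations over source points, minibatches and bridges are computed exactly.

### 2.3 Point-source benchmark

Suppose $p_0=\delta_0$. Given $X_t$, the earlier jump times are uniform on $[0,t]$ and independent of the future, whatever the target. The bridge mixture is therefore Markov, and $X_\tau$ is sufficient for its path on $[0,\tau]$. For targets $P$ and $P'$ this gives

$$
\mathcal E(\pi,\nu^{\pi'})=\mathrm{KL}(p_\tau\|p'_\tau)\le\mathrm{KL}(P\|P'). \tag{3}
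$$

This is a form of the likelihood identity of Shenfeld et al. (2026). With a point source, estimating the rates is no harder than estimating the target.

## 3 Lower bounds

### 3.1 One gene under an arbitrary coupling

Let $N$ be a positive multiple of 3, and let $p_0$ be uniform on $I=\{N/3,\dots,2N/3\}$. Consider a gene that is either off or on, with target

$$
P_q=(1-q)\delta_0+q\delta_N.
$$

**Theorem 1.** *Let $\pi$ and $\pi'$ be any couplings of $p_0$ with $P_q$ and $P_{q'}$. For every rate field $\nu$,*

$$
\mathcal E(\pi,\nu)+\mathcal E(\pi',\nu)\ge\frac{N(q-q')^2}{144}. \tag{4}
$$

*For the family $\{P_q:1/4\le q\le3/4\}$ and every $n\ge1$, every coupling rule has $R_n\ge cN/n$. The independent coupling has $R_n\le CN/n$.*

By (3), the same family has $R_n\le C/n$ under a point source. Since (4) holds for all pairs of couplings, the lower bound persists even if the reference coupling in (1) is chosen after seeing the learned rates.

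The proof counts crossings. An ascending bridge and a descending bridge that starts above it must cross, and they do so exactly once. Applied to the difference of two couplings, this gives a quadratic form bounded below by $(q-q')^2/2$, however the mass is rearranged. Counting approaching pairs is the idea behind the interaction functionals of Glimm (1965) and Bony (1987).

### 3.2 Many genes

Now let the source be uniform on $I^d$, and let the targets be $\otimes_iP_{q_i}$ with $q\in[1/4,3/4]^d$.

**Theorem 2.** *The bound $R_n\ge c\,dN/n$ holds in each of the following cases:*

1. *the rule is coordinatewise, with $d$ and $n$ arbitrary;*
2. *the rule is any batch-$B$ rule, with $n\ge B$ and $d\ge1600B^2$.*

*The independent coupling has $R_n\le C\,dN/n$.*

Thus no matching cost improves on the order attained by independent pairing when the dimension is large compared with the batch.

### 3.3 Arbitrary birth-death paths

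The next bound does not use the binomial bridge. A *flow* is a birth-death process on $\{0,\dots,N\}$ with bounded measurable rates on $[0,\tau]$. Its excess loss is defined by (2), using its own marginals and rates. For independent flows $X$ and $X'$, define the rank statistic

$$
\Psi_t=\mathbb E\operatorname{sgn}(X'_t-X_t).
$$

For odd $N$, let $s(y)=-1$ on the lower half of the range and $s(y)=1$ on the upper half. Put

$$
Q_\theta(y)=\frac{1+\theta s(y)}{N+1}.
$$

**Theorem 3.** *Let two flows start from the same source of full support, and suppose all their marginal atoms are at most $m$. Let $\mathcal J$ be the sum of their expected numbers of jumps during $[t_0,\tau]$, where $0\le t_0<\tau$. For every rate field, its excess losses $\mathcal E,\mathcal E'$ against the two flows satisfy*

$$
(\Psi_\tau-\Psi_{t_0})^2\le16\,m^2\,\mathcal J\,(\mathcal E+\mathcal E'). \tag{5}
$$

*In particular, take any flows from $Q_0$ that end at $Q_0$ and $Q_{1/(2\sqrt n)}$, with atoms at most $m$ and at most $D$ expected jumps each. Every estimator based on $n$ target samples has expected excess loss at least $1/(2048\,m^2Dn)$ for one of them.*

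When $m=O(1/N)$, the product of the expected jump count and the minimax excess loss is $\Omega(N^2/n)$.

Inequality (5) is in the spirit of the kinetic uncertainty relation (Di Terlizzi and Baiesi, 2019). Its proof combines forward and backward rates, an idea familiar from Lyons and Zheng (1988). This avoids any Lipschitz assumption on the rates.

## 4 Applications

### 4.1 Minibatch optimal transport

Let the source be $Q_0$. Let $\pi_\theta$ be its batch-$B$ OT coupling with $Q_\theta$ under the symmetric Poisson cost of Wei and Pearson,

$$
\operatorname{cost}(x,y)=(x-y)\log\frac{x+\varepsilon_c}{y+\varepsilon_c},\qquad\varepsilon_c>0.
$$

Write $\nu_\theta$ for its exact rates and $D_\theta$ for its expected displacement.

**Theorem 4.** *There is an absolute constant $\tau_0\in[3/4,1)$ with the following property. Let $\tau\in[\tau_0,1)$, let $N$ be odd, and let $1\le B\le N^2$. For $|\theta|,|\theta'|\le1/(2\sqrt B)$,*

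$$
c\frac N{\sqrt B}\le D_\theta\le C\frac N{\sqrt B},\qquad
cN\sqrt B\,(\theta-\theta')^2\le\mathcal E(\pi_\theta,\nu_{\theta'})\le CN\sqrt B\,(\theta-\theta')^2. \tag{6}
$$

*For this family and every $n\ge B$,*

$$
c\,\frac{N\sqrt B}{n}\le R_n\le C\,\frac{N\sqrt B}{n}.
$$

On this family, OT divides the number of jumps by order $\sqrt B$ and multiplies the minimax excess loss by the same order. Theorem 3 is therefore sharp for every order of displacement from $1$ to $N$.

### 4.2 Error of the trained model

A large excess loss weakens (1), but does not by itself imply poor samples. The next two results concern the trained model. Both add a second gene with source value 0 and a Bernoulli target. Training then gains more by fitting sampling noise in the first gene than it loses by misfitting the second. The use of a purpose-built, correctly specified family to compare a loss with likelihood follows Koehler et al. (2023).

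First take the source of Section 3.1, any rule $\Pi$ for the first gene, and $r\in(1/2,1)$. Let $\nu_{q,r}$ be the exact rates for the target $P_q\otimes\mathrm{Bern}(r)$, with the two genes coupled separately. The model class is

$$
\{\nu_{1/2,0}\}\cup\{\nu_{q,r}:0\le q\le1\},
$$

and the data come from its first member, $P_{1/2}\otimes\delta_0$.

**Theorem 5.** *With probability at least*

$$
1-\frac1{\sqrt n}-24\sqrt{\frac nN\log\frac1{1-r}},
$$

*count-FM training selects a model whose output, under exact simulation, is at total variation distance at least $r\tau$ from the target. Maximum likelihood over the corresponding targets selects the truth for every $n\ge1$.*

*Suppose instead that the loss is weighted by any positive continuous function of $t\in[0,\tau]$. After rescheduling the second gene's birth rate, without changing any model's output law, the same conclusion holds with 34 in place of 24.*

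The gap also occurs in a smooth family as $n\to\infty$.

**Theorem 6.** *Let $N$, $B$ and $\tau$ be as in Theorem 4. There are $a,\theta_0>0$ with the following property. Take the source $Q_0\otimes\delta_0$ and the targets*

$$
Q_\theta\otimes\mathrm{Bern}(1/2+a\theta),\qquad|\theta|\le\theta_0.
$$

*Let the model consist of their exact rates under batch-$B$ OT, with the cost summed over genes and ties broken at random. At $\theta=0$, the count-FM estimator of $\theta$ is asymptotically normal. Its asymptotic variance is at least $cN\sqrt B$ times that of maximum likelihood.*

## 5 Discussion

We have identified limits on the estimation term in the count-FM error bound. On the family of Theorem 1, its mean square is at least of order $N/n$ in the worst case, whatever the coupling, architecture or optimizer. On the family of Theorem 4, shortening the paths increases this term.

The results have two main limitations. First, they are worst-case statements. The classes in Section 4.2 deliberately tie a high-count gene to a low-count gene, and a network that fits them separately can generate good samples despite a large excess loss. Second, the bound over all couplings is one-dimensional. We do not know whether joint couplings outside the cases of Theorem 2 can do better. Theorem 3 likewise gives little for paths that pass through a concentrated law.

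In summary, an output dimension that is independent of the count range does not make the sample cost independent of it. For generation, a point source avoids the extra cost by (3). For transport between two spread-out populations, the choice of coupling affects the amount of data needed as well as the number of jumps.

## Appendix A. Lower-bound details and derivations

We first reduce estimation to comparisons of two flows, and then prove Theorems 1–3. Time arguments are omitted when they are clear.

### A.1 Two-point reduction

The inequality $\log y\le y-1$, at $y=\sqrt{v/u}$, gives $G(u,v)\ge(\sqrt u-\sqrt v)^2$. Minimizing a quadratic in $\sqrt v$ then gives

$$
pG(u,v)+p'G(u',v)\ge\frac{pp'}{p+p'}\bigl(\sqrt u-\sqrt{u'}\bigr)^2, \tag{7}
$$

with $0/0=0$. Let $\mathcal E_i$ be the part of (2) belonging to gene $i$. For every $\nu$,

$$
\mathcal E_i(\pi,\nu)+\mathcal E_i(\pi',\nu)\ge
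H_i:=\int_0^\tau\sum_x\frac{pp'}{p+p'}
\Bigl[\bigl(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\bigr)^2+\bigl(\sqrt{\mu_i}-\sqrt{\mu_i'}\bigr)^2\Bigr]dt. \tag{8}
$$

We use the arguments of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). Put $\delta=1/(4\sqrt n)$. The $n$-sample laws of $\mathrm{Bern}(1/2+\delta)$ and $\mathrm{Bern}(1/2)$ have $\chi^2$ divergence $(1+4\delta^2)^n-1<1$. Their total variation distance is therefore at most $1/2$. The same holds for $Q_{2\delta}$ and $Q_0$.

Suppose the two losses for such a pair sum to at least $h$ for every $\nu$. Integrating against the minimum of the two sample laws shows that the risks sum to at least $h/2$. One of them is thus at least $h/4$.

Applying this to each $\mathcal E_i$ and averaging over $q\in\{1/2,1/2+\delta\}^d$ gives

$$
R_n\ge\frac14\min_q\sum_{i=1}^dH_i(q,q^{(i)}), \tag{9}
$$

where $q^{(i)}$ differs from $q$ only in coordinate $i$.

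### A.2 Crossing identity and the lower bound in Theorem 1

Let $m=1/|I|\le3/N$. Write $U^x_t$ for the bridge from $x$ to $N$, and $V^x_t$ for the bridge from $x$ to $0$. Define

$$
\rho_+(z)=\sum_x\pi(x,N)\,\mathbb P(U_t^x=z),\qquad
\rho_-(z)=\sum_x\pi(x,0)\,\mathbb P(V_t^x=z).
$$

Then $p=\rho_++\rho_-$. With $w=\rho_+/p$, the exact rates are

$$
\lambda(z)=\frac{w(z)(N-z)}{1-t},\qquad\mu(z)=\frac{(1-w(z))z}{1-t}. \tag{10}
$$

Primes refer to $\pi'$.

**Density bound.** In Bernoulli trials with success probability $u$, decompose according to the trial on which success number $z+1$ occurs. Together with Markov's inequality, this gives

$$
\sum_{x=0}^{L}\mathbb P(\mathrm{Bin}(x,u)=z)
=\frac{\mathbb P(\mathrm{Bin}(L+1,u)\ge z+1)}u
\le\min\Bigl\{\frac1u,\frac{L+1}{z+1}\Bigr\}. \tag{11}
$$

Since $V_t^x\sim\mathrm{Bin}(x,1-t)$, taking $L=2N/3$ gives $\rho_-\le2m$ on $I$. Reflection gives the same bound for $\rho_+$. Hence $p+p'\le8m$ on $I$, at every time and for all couplings.

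**Crossings.** Run $U^x$ and $V^y$ independently. If $x>y$, they never meet. If $x\le y$, their difference increases by unit steps and passes from 0 to 1 at most once. When both are at $z$, this happens at rate

$$
\frac{N-z}{1-t}+\frac z{1-t}=\frac N{1-t}.
$$

Therefore, for $x\le y$,

$$
\int_0^\tau\frac N{1-t}\,\mathbb P(U_t^x=V_t^y)\,dt=\mathbb P(U_\tau^x>V_\tau^y)=1-\eta(y-x),
$$

where $\eta(g)=\mathbb P(\mathrm{Bin}(N+g,1-\tau)\ge N)$. A union bound and $1-\tau\le1/4$ give

$$
\sum_{g=0}^{N/3}\eta(g)\le4^{-N}\sum_{g=0}^{N/3}\binom{N+g}N
=4^{-N}\binom{4N/3+1}{N+1}\le2^{-2N/3}\le\frac14.
$$

The couplings have the same source, so

$$
h(x):=\pi'(x,N)-\pi(x,N)=\pi(x,0)-\pi'(x,0),\qquad\sum_xh(x)=q'-q.
$$

By bilinearity,

$$
K:=\int_0^\tau\frac N{1-t}\sum_z(\rho'_+-\rho_+)(\rho_--\rho'_-)\,dt
=\sum_{x\le y}h(x)h(y)\bigl(1-\eta(y-x)\bigr).
$$

We have $\sum_{x\le y}h(x)h(y)=\frac12(\sum h)^2+\frac12\sum h^2$. By Cauchy–Schwarz, the terms involving $\eta$ sum to at most $\frac14\sum h^2$ in absolute value. Thus

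$$
K\ge\tfrac12(q-q')^2. \tag{12}
$$

**Comparison with the rates.** The arithmetic-geometric mean inequality, applied to $\rho_+\rho_-+\rho'_+\rho'_-$, gives

$$
\begin{aligned}
(\rho'_+-\rho_+)(\rho_--\rho'_-)
&\le\Bigl(\sqrt{\rho'_+\rho_-}-\sqrt{\rho_+\rho'_-}\Bigr)^2\\
&=pp'\Bigl(\sqrt{w'(1-w)}-\sqrt{w(1-w')}\Bigr)^2\\
&\le pp'\Bigl[\bigl(\sqrt w-\sqrt{w'}\bigr)^2+\bigl(\sqrt{1-w}-\sqrt{1-w'}\bigr)^2\Bigr].
\end{aligned}
$$

The last step bounds the determinant of two unit vectors by their distance.

Only $z\in I$ contributes to $K$, and there $N\le3\min(z,N-z)$. By (10) and the density bound, $K\le3\cdot8m\,H_1$. With (12), this yields

$$
H_1\ge\frac{(q-q')^2}{48m}\ge\frac{N(q-q')^2}{144}. \tag{13}
$$

Equations (8) and (9) now give (4) and $R_n\ge cN/n$. ∎

### A.3 An upper bound on the excess loss

**Lemma 7.** *Let $d=1$. Suppose $\pi$ and $\pi'$ are the laws of $(X_0,X_1)$ under equivalent measures $\mathbb P$ and $\mathbb P'$, and put $\Lambda=d\mathbb P'/d\mathbb P$. With $Z=|X_1-X_0|$ and $f(u)=(u-1/u)^2$,*

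$$
\mathcal E(\pi,\nu^{\pi'})\le\|f(\Lambda)\|_2\bigl(\|Z\|_2+2\sqrt{\mathbb EZ}\bigr)
$$

*for every $\tau<1$. The norms are taken under $\mathbb P$.*

*Proof.* Draw the bridge using independent randomness. Fix $t$ and a directed edge $e$ leaving $x$. Let $W_e$ be the conditional rate along $e$ times $\mathbf 1\{X_t=x\}$, and put $J_e=\mathbb EW_e$. Edges with $J_e=0$ contribute nothing.

For the other edges, the ratio of the two marginal rates is $a/b$, where

$$
a=\mathbb E[W_e\Lambda]/J_e,\qquad b=\mathbb E[\Lambda\mid X_t=x].
$$

The edge contributes $J_e\,(a/b-1-\log(a/b))$ to the integrand in (2), and

$$
\frac ab-1-\log\frac ab\le\frac ab+\frac ba-2\le\frac{f(a)+f(b)}2.
$$

Let $W=\sum_eW_e=|X_1-X_t|/(1-t)$. Since $f$ is convex, Jensen's inequality bounds the integrand by

$$
\tfrac12\mathbb E[Wf(\Lambda)]+\tfrac12\mathbb E\bigl[\mathbb E[W\mid X_t]f(\Lambda)\bigr]\le\|W\|_2\,\|f(\Lambda)\|_2.
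$$

Given the endpoints, $(1-t)W\sim\mathrm{Bin}(Z,1-t)$. Hence $\mathbb EW^2\le\mathbb EZ^2+\mathbb EZ/(1-t)$. Take square roots and integrate over $t$. ∎

To finish Theorem 1, let $\hat q$ be the sample frequency clipped to $[1/4,3/4]$, and output the exact rates for $P_{\hat q}$. Under the independent coupling, $\Lambda=P_{\hat q}(X_1)/P_q(X_1)$. It lies in $[1/3,3]$ and satisfies $|\Lambda-1|\le4|\hat q-q|$. Lemma 7 gives $\mathcal E\le CN(\hat q-q)^2$, whose expectation is at most $CN/n$. ∎

### A.4 Proof of Theorem 2

**Case 1: coordinatewise rules.** The other genes sum out of $H_i(q,q^{(i)})$. Equations (9) and (13) give the lower bound. For the independent coupling, the estimator of Appendix A.3 applied to each gene gives the upper bound.

**Case 2: batch-$B$ rules.** Fix $q\in\{1/2,1/2+\delta\}^d$ and $t\le1/120$. Let $T$ list the target batch with the selected point $X_1=N\xi$ first. Its $B$ entries are independent target samples.

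The conditional law of $X_0$ given $T$ does not depend on $q$. It is at most $Bp_0$ pointwise, because $X_0$ is one of $B$ source draws. Let $\mathbb E^0$ denote expectation when $X_0\sim p_0$ is instead independent of $T$. For every function $F$ of $(T,X_t)$,

$$
\mathbb E|F|\le\sqrt{B\,\mathbb E^0F^2}. \tag{14}
$$

Put $w_i(x)=\mathbb P(\xi_i=1\mid X_t=x)$, extended by zero off the support. For each $i$, primes refer to $q^{(i)}$. Let $\delta_i=q_i'-q_i=\pm\delta$. The likelihood ratio of $T$ is

$$
\Lambda_i=(1+\delta_iS_i)L_i,\qquad S_i=\frac{\xi_i-q_i}{q_i(1-q_i)},
$$

where $L_i$ is the likelihood ratio of the other $B-1$ targets. We have $1/(q_i(1-q_i))\le6$ and $B\delta^2\le1/16$. It follows that

$$
\mathbb E\Lambda_i^2\le e^{6B\delta^2}\le2,\qquad
\mathbb E(1+\delta_iS_i)^2\le2,\qquad
\operatorname{Var}L_i\le8B\delta^2.
$$

Since $\mathbb Ew_i=q_i$ and $\mathbb E'w_i'=q_i'$,

$$
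\delta_i=\mathbb E'[w_i'-w_i]
+\delta_i\frac{\operatorname{Var}w_i}{q_i(1-q_i)}
+\mathbb E\bigl[(L_i-1)(1+\delta_iS_i)w_i\bigr]. \tag{15}
$$

We show that the last two terms are small on average over $i$.

*The last term.* Under $\mathbb E^0$, the variables $L_i-1$ are centered, mutually independent, and independent of $(\xi,X_t)$. Apply (14) to the sum over $i$, with signs chosen to make each expectation nonnegative. This gives

$$
\sum_i\bigl|\mathbb E[(L_i-1)(1+\delta_iS_i)w_i]\bigr|\le\sqrt{B\cdot d\cdot16B\delta^2}=4B\delta\sqrt d. \tag{16}
$$

*The middle term.* Let $w_i^0$ be the posterior under the independent coupling. Then

$$
\sum_i\operatorname{Var}w_i
=\mathbb E\sum_i(\xi_i-q_i)(w_i-q_i)
\le\mathbb E\sum_i(\xi_i-w_i^0)(w_i-q_i)+\mathbb E\sum_i|w_i^0-q_i|.
$$

Under $\mathbb E^0$ and given $X_t$, the first sum on the right has independent centered terms of variance at most $1/4$. Under $\mathbb E^0$, the second has independent terms in $[0,1]$. Apply (14) to the first sum and to the centered second sum to get

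$$
\sum_i\operatorname{Var}w_i\le\sqrt{Bd}+\sum_i\mathbb E^0|w_i^0-q_i|.
$$

Let $f_+$ and $f_-$ be the time-$t$ laws of the bridges from $\mathrm{Unif}(I)$ to $N$ and to $0$, and again put $m=1/|I|$. By (11), $f_\pm\le m/(1-t)$. Their excess over the uniform law on $I$ therefore has mass at most $2t$. Their displacement is dominated by an independent $\mathrm{Bin}(N,t)$ variable, so their mass outside $I$ is at most $mNt\le3t$. Thus $\|f_\pm-\mathrm{Unif}(I)\|_1\le10t$, and

$$
\mathbb E^0|w_i^0-q_i|=q_i(1-q_i)\|f_+-f_-\|_1\le5t.
$$

*Conclusion.* Combining these estimates with (15) and (16),

$$
\sum_i\mathbb E'|w_i'-w_i|\ge\delta\bigl(d-30td-10B\sqrt d\bigr)\ge\frac{\delta d}2.
$$

Since $p'/p=\mathbb E[\Lambda_i\mid X_t]$, we have $\sum_xp'(p+p')/p\le3$. Cauchy–Schwarz, first over $x$ and then over $i$, gives

$$
\sum_i\sum_x\frac{pp'}{p+p'}(w_i-w_i')^2\ge\frac{d\delta^2}{12}.
$$

Formula (10) holds for each gene, so the bracket in (8) is at least $N(w_i-w_i')^2/4$. Integrating over $t\le1/120$ gives $\sum_iH_i\ge c\,dN\delta^2$. Equation (9) completes the proof. ∎

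### A.5 Proof of Theorem 3

Full support and bounded rates keep $p_t$ and $p_t'$ bounded away from zero. For a directed edge $e=(x\to y)$, let $J_e$ and $J_e'$ be the two fluxes, that is, the rates times the mass at $x$. For either endpoint $z\in\{x,y\}$, put

$$
K_e(z)=\min_{v\ge0}\bigl[G(J_e,vp(z))+G(J_e',vp'(z))\bigr].
$$

Define the forward and backward discrepancies

$$
F_\to=\int_0^\tau\sum_eK_e(x)\,dt,\qquad F_\leftarrow=\int_0^\tau\sum_eK_e(y)\,dt.
$$

By homogeneity of $G$, we have $F_\to\le\mathcal E+\mathcal E'$.

**Backward discrepancy.** The minimum defining $K_e(z)$ is attained at $v=(J_e+J'_e)/(p(z)+p'(z))$. With $\bar p=(p+p')/2$, substitution gives

$$
K_e(x)-K_e(y)
=J_e\Bigl[\log\frac p{\bar p}(y)-\log\frac p{\bar p}(x)\Bigr]
+J_e'\Bigl[\log\frac{p'}{\bar p}(y)-\log\frac{p'}{\bar p}(x)\Bigr].
$$

By the forward equation, the sum over edges is the time derivative of $\mathrm{KL}(p_t\|\bar p_t)+\mathrm{KL}(p_t'\|\bar p_t)$. This quantity is nonnegative and vanishes at $t=0$. Hence $F_\leftarrow\le F_\to$.

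Inequality (7) gives $\bigl(\sqrt{J_e'p(z)}-\sqrt{J_ep'(z)}\bigr)^2\le2mK_e(z)$. Therefore

$$
\int_0^\tau\sum_e\sum_{z\in e}\Bigl(\sqrt{J_e'p(z)}-\sqrt{J_ep'(z)}\Bigr)^2dt\le4m(\mathcal E+\mathcal E'). \tag{17}
$$

**Change of the rank statistic.** A jump of $X'$ from $x$ to $y=x\pm1$ changes $\operatorname{sgn}(X'-X)$ by $(y-x)\mathbf 1\{X\in\{x,y\}\}$. A jump of $X$ acts in the same way with the opposite sign. Thus

$$
\frac{d\Psi_t}{dt}=\sum_{e=(x\to y)}(y-x)\sum_{z\in e}\bigl[J_e'p(z)-J_ep'(z)\bigr].
$$

The bound on the atoms also gives

$$
\int_{t_0}^\tau\sum_e\sum_{z\in e}\Bigl(\sqrt{J_e'p(z)}+\sqrt{J_ep'(z)}\Bigr)^2dt\le4m\mathcal J.
$$

Factor each difference of squares and apply Cauchy–Schwarz with (17). This proves (5).

**The family $Q_\theta$.** For independent $Y\sim Q_\theta$ and $Y'\sim Q_{\theta'}$, pairs in the same half contribute zero by symmetry. Hence

$$
\mathbb E\operatorname{sgn}(Y'-Y)=(\theta'-\theta)/2. \tag{18}
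$$

Take $\theta=0$, $\theta'=1/(2\sqrt n)$ and $t_0=0$. Since $\Psi_0=0$ and $\mathcal J\le2D$, inequality (5) gives $\mathcal E+\mathcal E'\ge1/(512m^2Dn)$. Appendix A.1 gives the stated risk. ∎

## Appendix B. Proofs for the applications

### B.1 Proof of Theorem 4

Write $\ell(x)=\log(x+\varepsilon_c)$. For $x<x'$ and $y<y'$, replacing the crossed pairing by the ordered one reduces the cost by

$$
(x'-x)\bigl(\ell(y')-\ell(y)\bigr)+(y'-y)\bigl(\ell(x')-\ell(x)\bigr)>0.
$$

Minibatch OT therefore pairs the order statistics $X_{(j)}$ and $Y_{(j)}$.

**Displacement.** Put $M=N+1$. Generate the batches as $X=\lfloor MU\rfloor$ and $Y=\lfloor MF_\theta^{-1}(V)\rfloor$ from independent uniform variables. Here $F_\theta$ is the distribution function with density $1-\theta$ on $[0,1/2)$ and $1+\theta$ on $[1/2,1]$. It satisfies $|F_\theta^{-1}(v)-v|\le|\theta|/2$.

Each uniform order statistic has variance at most $1/(4B)$. For $Z=|X_1-X_0|$ this gives

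$$
D_\theta\le\|Z\|_2\le1+\frac M{4\sqrt B}+\frac M{\sqrt{2B}}\le\frac{3N}{\sqrt B}. \tag{19}
$$

**Intermediate atoms.** Let $S(x)$ be the sum of the first $x$ terms of an independent $\mathrm{Bern}(t)$ sequence. The bridge from $x$ to $y$ has the time-$t$ law of $(x-S(x))+S(y)$, which is nondecreasing in both endpoints. Thus

$$
\phi(x,y)=\mathbb P(X_t\le z\mid X_0=x,X_1=y)
$$

is nonincreasing in both arguments, for all nonnegative integers $x$ and $y$.

Consider $\Phi=\sum_j\phi(X_{(j)},Y_{(j)})$. If one source point is changed, the new order statistics satisfy $\tilde X_{(j)}\ge X_{(j-1)}$ for $j\ge2$. Hence

$$
\tilde\Phi\le1+\sum_{j\ge2}\phi(X_{(j-1)},Y_{(j-1)})\le1+\Phi.
$$

By symmetry, changing any one source or target point changes $\Phi$ by at most 1.

Adding 1 to all $2B$ points decreases $\mathbb E\Phi$ by exactly $Bp_t(z)$. The total variation distance between a unimodal law and its unit shift equals its largest atom. Coupling each point maximally with a shifted copy therefore gives

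$$
p_t(z)\le\max Q_0+\max Q_\theta\le3/N. \tag{20}
$$

**Upper bound.** Apply Lemma 7 to the whole minibatch, with $\Lambda=\prod_{b=1}^BQ_{\theta'}(Y_b)/Q_\theta(Y_b)$. Put $\gamma=\sqrt B\,|\theta-\theta'|\le1$.

Each summand of $\log\Lambda$ is at most $2|\theta-\theta'|$ in absolute value and has mean in $[-2(\theta-\theta')^2,0]$. By Hoeffding's lemma, $\log\Lambda$ has mean $O(\gamma^2)$ and sub-Gaussian scale $O(\gamma)$. Since $f(\Lambda)\le4(\log\Lambda)^2e^{2|\log\Lambda|}$, we get $\|f(\Lambda)\|_2\le C\gamma^2$.

Using (19) and $N/\sqrt B\ge1$,

$$
\mathcal E(\pi_\theta,\nu_{\theta'})\le CN\sqrt B\,(\theta-\theta')^2\qquad\text{for every }\tau<1. \tag{21}
$$

The sample mean of $s(Y)$, clipped to the parameter interval, estimates $\theta$ with mean squared error at most $1/n$. This proves the upper bound on $R_n$.

**Endpoint truncation.** Apply (5) on $[\tau,\tau']$, with horizon $\tau'<1$ and rate field $\nu_{\theta'}$. Here $\mathcal J\le(1-\tau)(D_\theta+D_{\theta'})$. Using (19)–(21) and letting $\tau'\uparrow1$ gives

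$$
(\Psi_1-\Psi_\tau)^2\le C(1-\tau)(\theta-\theta')^2.
$$

By (18), there is an absolute $\tau_0<1$ such that $|\Psi_\tau|\ge|\theta-\theta'|/4$ whenever $\tau\ge\tau_0$.

**Lower bound.** Apply (5) on $[0,\tau]$, using (20). For every $\nu$,

$$
\mathcal E(\pi_\theta,\nu)+\mathcal E(\pi_{\theta'},\nu)\ge\frac{cN^2(\theta-\theta')^2}{D_\theta+D_{\theta'}}. \tag{22}
$$

By (19), the right side is at least $cN\sqrt B(\theta-\theta')^2$. Taking $\nu=\nu_{\theta'}$ gives the lower bound on $\mathcal E$ in (6). Taking $\theta=0$ and $\theta'=1/(2\sqrt n)$, which is allowed when $n\ge B$, gives the lower bound on $R_n$ by Appendix A.1.

Finally, (21) and (22) imply $D_\theta+D_{\theta'}\ge cN/\sqrt B$ for $\theta'\ne\theta$. Letting $\theta'\to\theta$ gives the lower bound on $D_\theta$. ∎

### B.2 Proof of Theorem 5

Let $\hat q$ be the empirical frequency of $N$ in the first gene. The second gene is zero in every observation. Under $\nu_{q,r}$, its birth rate at zero is $r/(1-rt)$. Up to a constant common to all models, the time-integrated empirical loss of $\nu_{q,r}$ is therefore

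$$
\mathcal E\bigl(\Pi(P_{\hat q}),\nu^{\Pi(P_q)}\bigr)+\log\frac1{1-r\tau}.
$$

Among the incorrect models this is minimized at $q=\hat q$, with value at most $L:=\log\frac1{1-r}$. By (4), the value for the true model is at least $N(\hat q-1/2)^2/144$. Every minimizer is thus incorrect when

$$
|\hat q-1/2|>u:=12\sqrt{L/N}.
$$

The atoms of $\mathrm{Bin}(n,1/2)$ are at most $1/\sqrt n$. The complementary event therefore has probability at most $(2nu+1)/\sqrt n$, which gives the stated bound.

An incorrect model outputs a nonzero second gene with probability $r\tau$, whereas the target never does. Every incorrect target also gives the data likelihood at most $(1-r)^n$, which is less than the true likelihood $2^{-n}$.

Now let $\omega$ be a time weight. Replace the second gene's birth rate by a bounded rate with the same integral, supported on an interval where $\omega\le2\min\omega$. All output laws are unchanged. The best incorrect model has weighted loss at most $2L\min\omega$. The true model has weighted loss at least $(\min\omega)N(\hat q-1/2)^2/144$. The argument applies with $2L$ in place of $L$, and $24\sqrt2<34$. ∎

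### B.3 Proof of Theorem 6

The second source gene is constant, so its contribution to the OT cost does not depend on the pairing. The exact rates therefore factor over the genes. Up to a term free of $\theta$, the time-integrated empirical loss is

$$
L_1(\theta;\hat Q)+L_2(1/2+a\theta;\hat r),
$$

where $\hat Q$ is the empirical law of the first gene and $\hat r$ is the empirical mean of the second.

**First gene.** Every $\pi_\theta(x,y)$ is a polynomial in $\theta$ and is positive for $|\theta|\le1/2$. On edges inside the range, $\log(\nu_\theta/\nu_0)$ and its $\theta$-derivatives are therefore bounded uniformly in the state and time. The empirical coupling is polynomial in $\hat Q$. Hence $L_1$ is smooth in $(\theta,\hat Q)$.

By (6), $A:=\partial_\theta^2L_1(0;Q_0)\ge cN\sqrt B$. The function $L_1(\cdot;Q_u)$ is minimized at $u$. Differentiating its first-order condition gives

$$
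\partial_u\partial_\theta L_1(\theta;Q_u)\big|_{\theta=u=0}=-A.
$$

**Second gene.** By (3), we may take $L_2(r;\hat r)=\mathrm{KL}(\mathrm{Bern}(\hat r\tau)\,\|\,\mathrm{Bern}(r\tau))$. Its second derivative in $r$ at $r=\hat r=1/2$ is $h=4\tau/(2-\tau)$, which lies in $(0,4)$.

**The estimator.** Choose $a=\sqrt A/2$ and $\theta_0=\min\{1/(2\sqrt B),1/(4a)\}$. The population loss has its unique minimum at 0, with second derivative $A+ha^2\in[A,2A]$. By compactness and the implicit function theorem, the empirical minimizer is a smooth function $\Theta(\hat Q,\hat r)$ near $(Q_0,1/2)$. The delta method gives asymptotic normality.

Let $g$ be the gradient of $\Theta$ in its first argument at $(Q_0,1/2)$. Then

$$
\operatorname{Cov}_{Q_0}(g,s)=\frac d{du}\Theta(Q_u,1/2)\Big|_{u=0}=\frac A{A+ha^2}\ge\frac12.
$$

Since $\operatorname{Var}_{Q_0}s=1$, Cauchy–Schwarz gives $\operatorname{Var}_{Q_0}g\ge1/4$. The statistics $\hat Q$ and $\hat r$ are independent, so the asymptotic variance of $\sqrt n\,\hat\theta$ is at least $1/4$.

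The Fisher information of the target family at 0 is $1+4a^2=1+A$. Maximum likelihood thus has asymptotic variance $1/(1+A)$. The ratio of the two variances is at least $(1+A)/4\ge cN\sqrt B$. ∎
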